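# On State Sharing under the Adjacent Uncertainty Set: An Exponential Lower Bound and the Number of Agents Needed

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hwang and Hong introduced the adjacent $R$-contamination uncertainty set for robust reinforcement learning and proved a polynomial sample bound in the tabular case. For large state spaces they proposed a second agent, which draws one extra transition from each visited state. We study what this scheme, and its extension to $k$ agents, can achieve when the number of states is unrestricted and transitions are stochastic. We assume that the robust optimal action value is constant on the cells of a known partition and that random actions explore every cell. We also assume that, from every state, a random action reaches a worst neighbor with probability at least $\beta\le 1/32$.

Fix the discount factor in $[1/2,1)$ and $R\in(0,1)$, and let the accuracy $\varepsilon$ be small. One agent admits no sample bound independent of the number of states. Two agents need $\beta^{-\Omega(1/\varepsilon)}$ samples, even with $O(1/\varepsilon)$ cells and only two candidate value functions. A new algorithm matches the order of this exponent. Polynomial sample complexity requires, and is attained with, $\min\{1/\beta,1/\varepsilon^2\}$ agents, up to factors polylogarithmic in $1/(\beta\varepsilon)$. In contrast, one agent suffices for standard RL and for the ordinary $R$-contamination set.

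**Index Terms**—Robust reinforcement learning, uncertainty set, state aggregation, sample complexity, lower bounds.

## I. Introduction

A policy obtained by reinforcement learning (RL) is usually trained in a simulator whose dynamics differ from those of the target system. Robust RL (RRL) accounts for the difference by optimizing the worst-case cost over an uncertainty set around a nominal Markov decision process (N-MDP) [2], [3]. Under the $R$-contamination set [4], an adversary takes control with probability $R$ and may move the system anywhere. Hwang and Hong [1] proposed the *adjacent* $R$-contamination set, under which the adversary may move only to a neighbor of the current state.

This change puts a state-dependent maximum into the Bellman equation. In the tabular case, ARQ-Learning [1] stores the observed neighbors of each state. Provided that these include a worst neighbor, it reaches accuracy $\varepsilon$ with a sample size proportional to $\varepsilon^{-2}$, up to logarithms. For large state spaces, [1] replaces the stored neighbors by a *pessimistic agent* with *state sharing*. At every step this agent is placed at the robust agent's state and draws one more transition. No guarantee is given for the resulting double-agent algorithms.

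We ask whether the tabular guarantee can be extended to them, with any design of the two agents. If it cannot, we ask how many agents must share each state.

### A. Related Works

Sample bounds for tabular RRL are known with a generative model [5] and with a single trajectory [1], [4], [6]. They grow with the number of states. The hardness result of [7] for interactive RRL comes from states that are difficult to reach in the N-MDP, whereas every cell in our instances is easy to reach. With function approximation, guarantees have been obtained from Bellman completeness and a realizable dual variable [8], or from a smooth transition density [9]. Our representation assumption concerns only the optimal value.

In standard RL, two transitions from one state give an unbiased estimate of the squared Bellman error [10]. Offline learning from realizability and coverage can be impossible without repeated samples [11], and simulator resets are known to help [12]. State aggregation that preserves the optimal action value is an easy case, in which ordinary Q-learning converges [13].

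The closest earlier work concerns elicitation from several observations. Casalaina-Martin *et al.* [14] show that a statistic cannot be elicited from $k$ observations if two of its level sets contain mixtures with the same $k$-sample law. Frongillo *et al.* [15] prove regression lower bounds from the absence of repeated contexts. Our one-agent result applies these two ideas. For $k\ge2$, exact matching is impossible in our problem, and the task is to find how close the two laws can be.

For that task we adapt the growth argument in Beigel's weight lower bound for decision lists [16], which was refined in [17]. Our estimators borrow exponential weights from the corresponding upper bounds [18], and Chebyshev polynomials from support-size estimation [19]. The scale $K$ in (3) also appears in learning populations of binomial parameters [20]. To our knowledge, the tradeoff between samples per state and total samples has not been determined for an RRL problem before.

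### B. Challenges

The robust Bellman target is a weighted sum of a mean and a maximum. Two states with the same robust value can split it differently between the two terms. If states never repeat, neither term can be learned separately. Two difficulties follow:

- A lower bound must cover every way of combining $k$ samples, while keeping the robust value exactly constant on each cell.
- An algorithm must estimate that constant although, for small $k$, it learns almost nothing about any single state.

### C. Our Contributions

We work under Assumptions 1–3 of Section III. In this summary, $\gamma\in[1/2,1)$ and $R\in(0,1)$ are fixed, $\beta\le1/32$, and $\varepsilon$ is small.

- We show that one agent admits no sample bound independent of the number of states.
- We prove that every double-agent algorithm needs $\beta^{-\Omega(1/\varepsilon)}$ samples in the worst case. This holds with two actions and two candidate value functions.
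- We give a double-agent algorithm that uses $\beta^{-O(1/\varepsilon)}$ samples, times a polynomial in the numbers of cells and actions and in the exploration parameters.
- We prove lower and upper bounds for general $k$. They place the threshold for polynomial sample complexity at $k=\min\{1/\beta,1/\varepsilon^2\}$, up to factors polylogarithmic in $1/(\beta\varepsilon)$.

### D. Outline

Section II fixes notation, and Section III defines the learning model. Section IV states the lower bounds. Section V presents the algorithm and its guarantees. Section VI closes with the remaining gaps. All proofs are in the appendices.

## II. Preliminaries

An N-MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, transition distributions $\bar p_s^a$, costs $c(s,a)\in[0,1]$, and discount factor $\gamma$. Throughout, $\gamma\in[1/2,1)$, $H=1/(1-\gamma)$ and $R\in(0,1)$. The neighboring set of $s$ is $\mathcal N_s=\bigcup_a\operatorname{supp}\bar p_s^a$. The adjacent uncertainty set at $(s,a)$ consists of the distributions $(1-R)\bar p_s^a+Rq$ with $q$ supported on $\mathcal N_s$.

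As shown in [1], the robust optimal action value is the unique solution of
$$
Q^\star(s,a)=c(s,a)+\gamma(1-R)\sum_{s'}\bar p^a_{s,s'}V^\star(s')+\gamma R\max_{s'\in\mathcal N_s}V^\star(s'), \tag{1}
$$
where $V^\star(s)=\min_aQ^\star(s,a)\in[0,H]$.

We write $\mathbf e_v$ for the point mass at $v$, $d_{\rm TV}$ for total variation distance, and $\mathsf C_D$ for the Chebyshev polynomial of degree $D$. We use three classical facts; see [21] for the first two.

**(F1)** A real polynomial of degree at most $D$ that is bounded by $M$ on an interval of length $\ell$ has derivative bounded by $2D^2M/\ell$ there.

**(F2)** If $\deg h\le D$ and $|h|\le M$ on $[-1,1]$, then $|h(\pm u)|\le M\mathsf C_D(u)$ for $u\ge1$. For such $u$,
$$
\tfrac12\big(u+\sqrt{u^2-1}\big)^D\le \mathsf C_D(u)\le\big(u+\sqrt{u^2-1}\big)^D\le(2u)^D .
$$
It follows that $\mathsf C_D(1+x)\ge\frac12e^{D\sqrt x}$ for $x\in[0,1]$, and that
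$$
|h(0)|\le e^{3D\sqrt{t_0/t_1}}\max_{[t_0,t_1]}|h|\qquad\text{if }0<t_0\le t_1/4. \tag{2}
$$

**(F3)** If a polynomial is bounded by $M$ on the complex disc $|z|\le2\ell$, then its degree-$D$ Taylor truncation at $0$ has error at most $M2^{-D}$ on $|z|\le\ell$. This follows from Cauchy's estimate.

## III. The $k$-Agent RRL Framework

### A. State Sharing

**Definition 1.** At each time step, a *$k$-agent learner* makes between one and $k$ simulator calls at its current state $s$. A call specifies an action $a$ and returns $c(s,a)$ and a fresh sample from $\bar p_s^a$. The learner then moves to one of the returned states or restarts at the initial state. Its choices may be adaptive and randomized. Its memory and computation are unrestricted.

Ordinary online RL is the case $k=1$. The sampler in [1, Algorithm 2], which underlies all the double-agent algorithms there, has $k=2$. The parameter $k$ counts calls per visited state, regardless of how many policies are trained.

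### B. Assumptions

The learner is given a partition of $\mathcal S$ into $d$ cells.

**Assumption 1.** For each $a$, the function $Q^\star(\cdot,a)$ is constant on every cell.

**Assumption 2.** Under uniformly random actions, the state chain is within total variation distance $1/4$ of its stationary distribution after $t_{\rm mix}$ steps, from any start. Every cell has stationary mass at least $\mu_{\min}>0$.

**Assumption 3.** From every state $s$, a uniformly random action leads to $\operatorname{argmax}_{s'\in\mathcal N_s}V^\star(s')$ with probability at least $\beta$.

We always take $0<\beta\le1/32$ and $0<\varepsilon\le H$. Let $\mathfrak M(m,\beta)$ be the class of problems satisfying these assumptions with
$$
\max\{d|\mathcal A|,\ t_{\rm mix},\ 1/\mu_{\min}\}\le m .
$$
The number of states is unrestricted.

Let $T_k$ be the least positive number of time steps in which some $k$-agent learner, on every problem in this class, outputs $\hat Q$ with $\|\hat Q-Q^\star\|_\infty\le\varepsilon$ with probability at least $2/3$. The learner knows $m,\beta,\gamma,R$ and $\varepsilon$. We set $T_k=\infty$ if no such learner exists.

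### C. Comparison

Assumption 1 is the simplest form of exact function approximation. Assumption 2 is the ergodicity assumption of [1] for uniformly random actions, with coverage required only of cells. Assumption 3 is a sampling counterpart of the assumption in [1] that a worst neighbor has been observed. An extension of the tabular theorem of [1] would therefore bound $T_2$ by a polynomial in $m$, $H$, $1/\beta$ and $1/\varepsilon$.

## IV. Lower Bounds

For positive integers $k$ and $L$, define
$$
K=\sqrt{k\min\{k,L\}} . \tag{3}
$$
Here $L$ plays the role of the logarithm of the sample size.

**Theorem 1.** There is a constant $c_0>0$, depending only on $R$, such that the following hold whenever $m\ge H^3/\varepsilon$.

**(a)** If $\varepsilon\le c_0H$, then $T_1=\infty$.

**(b)** If $\varepsilon\le c_0H$, then $T_2\ge\frac16\,\beta^{-c_0H/\varepsilon}$.

**(c)** For all positive integers $k$ and $L$, we have $T_k\ge e^L/3$ provided that
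$$
\varepsilon\le \frac{c_0H}{KL}\,e^{-216K\sqrt\beta}. \tag{4}
$$

These bounds hold with two actions, and even if the learner is given two functions, one of which is $Q^\star$.

*Proof:* See Appendix A. ∎

Part (b) rules out the polynomial extension described above. No training rule for the pessimistic agent and no choice of function class can avoid it. The bounds also apply to finding a stationary policy that is $\varepsilon$-optimal at the initial state. They do not conflict with the tabular theorem of [1], because the hard instances have very many states.

The construction places the possible worst neighbors on a ladder of $\Theta(H/\varepsilon)$ values. A state whose worst neighbor is higher has a lower nominal mean, so its robust value stays the same. We show that any statistic separating the two candidates must grow geometrically along the ladder. A bounded statistic therefore has an exponentially small margin at the bottom.

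## V. Proposed Algorithm and Upper Bounds

### A. Threshold Tests

Our algorithm compares the Bellman target with a trial value. Let $X$ and $Y$ be finitely supported random variables in $[0,1]$. For $\theta\in\mathbb R$, put
$$
z(y)=(1-R)\,\mathbb EX+Ry-\theta .
$$
Call $(X,Y,\theta)$ *low* if $z(Y)\le0$ almost surely. Call it *high* if $\Pr(z(Y)\ge\eta)\ge\beta$.

**Definition 2.** An *$(\eta,\delta)$-test* is a randomized statistic $g\in[-1,1]$, computed from $\theta$ and a total of at most $k$ independent draws of $X$ and $Y$, including at least one draw of $X$. It must satisfy $\mathbb Eg\le0$ in every low case and $\mathbb Eg\ge\delta$ in every high case.

If $\theta<0$, the low case is impossible and we output $1$. If $\theta\ge1$, the high case is impossible and we output $0$. Only $\theta\in[0,1)$ needs a construction. For two agents we use
$$
g=e^{\lambda(Y-1)}\big((1-R)X+RY-\theta\big),\qquad \lambda=\frac R\eta\log\frac e\beta . \tag{5}
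$$
The second factor is a rescaled temporal difference of the form used by PRQ-Learning [1]. The first gives more weight to steps on which the second agent finds a costly neighbor. The test for $k\ge3$ is given in (12).

### B. Value Iteration by Tests

**Algorithm 1.** Set $\eta=\varepsilon/(2H^2)$, fix an $(\eta,\delta)$-test, and let $Q_0=0$. For $j=0,\dots,\lceil H\log(2H/\varepsilon)\rceil-1$, put $V_j=\min_aQ_j$ and do the following for each cell $i$ and action $a$.

1. Start with the interval $[0,H]$.
2. Let $\vartheta$ be its midpoint. Repeat $n$ times, with $n$ specified in Appendix B:
   - Take uniformly random actions until the current state $s$ lies in cell $i$.
   - Run the test at $s$ with $\theta=(\vartheta-c(s,a))/(\gamma H)$. A draw of $X$ is $V_j(s')/H$ after action $a$. A draw of $Y$ is $V_j(s')/H$ after a uniformly random action.
3. Keep the upper half of the interval if the average test output exceeds $\delta/2$. Otherwise keep the lower half.
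4. Return to step 2 until the interval has length at most $H\eta$. Set $Q_{j+1}(i,a)$ to its upper endpoint.

The output is the last iterate. Below, $\tilde O$ hides absolute constants and powers of $\log(2mH^2/\varepsilon)$.

**Theorem 2.** Algorithm 1 gives the following bounds.

**(a)** $T_2\le\tilde O(m^3H)\,\beta^{-16H^2/\varepsilon}$.

**(b)** Let $k\ge3$, and let $L\ge\max\{4\log(1/\beta),\,\beta k\}$ be an integer. Then $T_k\le\tilde O(m^3H)\,e^{14L}$ provided that
$$
\varepsilon\ge\frac{2000H^2}{KL}\min\Big\{\log^2\frac1\beta,\ \frac1\beta e^{-K\sqrt\beta/18}\Big\}. \tag{6}
$$

*Proof:* See Appendix B. ∎

By taking a weighted geometric mean, the minimum in (6) is at most
$$
e\log^2(1/\beta)\,\exp\Big(-\frac{K\sqrt\beta}{18\log(1/\beta)}\Big).
$$
Thus, in the stated range of $L$, conditions (4) and (6) agree up to one factor of $H$, and up to constants and powers of $\log(1/\beta)$ in the prefactor and the exponent.

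### C. The Number of Agents

**Corollary 1.**

**(a)** There is a constant $c_1>0$, depending only on $R$, such that for every $k$ and every $m\ge H^3/\varepsilon$,
$$
T_k\ge\frac19\exp\bigg(c_1\Big(\frac{\min\{1/\beta,\,H^2/\varepsilon^2\}}{k}\Big)^{1/3}\bigg).
$$

**(b)** If $k\ge\min\{1/\beta,\,H^4/\varepsilon^2\}\,\lceil64\log(H^2/(\beta\varepsilon))\rceil$, then $T_k$ is bounded by a polynomial in $m$, $H$, $1/\beta$ and $1/\varepsilon$.

*Proof:* See Appendix C. ∎

For fixed $\gamma$ and $R$, a sample-efficient learner must therefore draw nearly enough transitions from a single state either to see its worst neighbor or to estimate its nominal mean.

**Remark 1.** The difficulty comes from adjacency. For the ordinary $R$-contamination set, $Y$ can be replaced by the known number $\max_iV_j(i)/H$. Then $g=(1-R)X+RY-\theta$ has margin $\eta$ and uses one agent. Under Assumptions 1 and 2 for the corresponding $Q^\star$, Appendix B gives a bound of $\tilde O(m^3H^5/\varepsilon^2)$ steps. The same holds for standard RL, where $R=0$.

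**Remark 2.** The two-agent lower bound needs stochastic transitions. In a deterministic N-MDP, $X$ is constant, so two agents can compute $g=\mathbf 1\{z(Y)>0\}$. This test has margin $\beta$, and the sample complexity is polynomial.

## VI. Conclusion

Under the adjacent uncertainty set and Assumptions 1–3, a second agent makes learning possible with a sample size independent of the number of states. In the worst case, that sample size is exponential in $1/\varepsilon$. For fixed $\gamma$ and $R$, polynomial sample complexity begins at $\min\{1/\beta,1/\varepsilon^2\}$ agents, up to logarithmic factors. Our bounds do not settle the dependence on the horizon: the two-agent exponent lies between the orders $H/\varepsilon$ and $H^2/\varepsilon$. The exact powers of $\log(1/\beta)$ for general $k$ also remain open.

## Appendix A: Proof of Theorem 1

For a finitely supported distribution $P$ on $[0,1]$, let $\operatorname{top}(P)$ be the largest point of its support, and let
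$$
\rho(P)=(1-R)\operatorname{mean}(P)+R\operatorname{top}(P).
$$
For a prior $\Pi$ on such distributions, write $\Pi^{(k)}=\mathbb E_{P\sim\Pi}P^{\otimes k}$. In this appendix,
$$
\eta=\frac{96\,\varepsilon}{(1-R)^2H}.
$$
Taking $c_0$ small ensures that $\eta\le\min\{1/16,R/4\}$.

By Lemma 1 below, it suffices to find two priors whose values of $\rho$ differ by at least $(1-R)\eta$ and whose $k$-sample laws are close. Our distributions live on a set $\mathcal V$ with $|\mathcal V|\le1/\eta$. The requirement $m\ge30H^2|\mathcal V|$ of that lemma then follows from $m\ge H^3/\varepsilon$.

*Part (a).* Let $v=(1+R)/2$ and $\mathcal V=\{0,v,1\}$. Both $\mathbf e_v$ and $\frac12(\mathbf e_0+\mathbf e_1)$ have $\rho=v$. Let $\Pi_0$ be uniform on these two distributions, and let $\Pi_1$ be concentrated on their average. The average has $\rho=v+R(1-R)/4$. All three distributions put mass at least $1/4$ on their top. Since $\Pi_0^{(1)}=\Pi_1^{(1)}$, Lemma 1 gives $T_1=\infty$.

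*The ladder.* Put $r=R/(1-R)$ and $w=\frac18\min\{r,\frac14\}$. Define
$$
\mathcal X=\{0,\eta,2\eta,\dots\}\cap[0,2w],\qquad v_x=\tfrac34+\tfrac xr\in[\tfrac34,1]\quad(x\in\mathcal X).
$$
Let $\mathcal V=\{0,\frac12,1\}\cup\{v_x:x\in\mathcal X\}$. Then $|\mathcal V|\le\frac1{16\eta}+4\le\frac1\eta$.

For a distribution $\omega$ on $\mathcal X$ and a scalar $y$, set
$$
P_{\omega,y}=\frac18\sum_x\omega(x)\mathbf e_{v_x}+\alpha\,\mathbf e_{1/2}+\Big(\frac78-\alpha\Big)\mathbf e_0,
\qquad
\alpha=\frac58-2y-\frac14\sum_x\omega(x)v_x . \tag{7}
$$
This is affine in $(\omega,y)$. For real $|y|\le1/16$, it is a probability distribution with mean $5/16-y$, and it has mass at least $1/4$ on each of $0$ and $1/2$.

Call $\omega$ *$x$-admissible* if it is supported on $[0,x]$ and $\omega(x)\ge8\beta$. In that case $P_{\omega,y}$ has mass at least $\beta$ on its top $v_x$, and
$$
\rho(P_{\omega,y})=\theta_0+(1-R)(x-y),\qquad \theta_0=\tfrac5{16}(1-R)+\tfrac34R .
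$$
With $x$ ranging over $\mathcal X$ and $\omega$ over the $x$-admissible distributions, define
$$
\mathcal H_0=\{P_{\omega,x}\},\qquad \mathcal H_1=\{P_{\omega,x-\eta}\}.
$$
Then $\rho=\theta_0$ on $\mathcal H_0$, and $\rho=\theta_0+(1-R)\eta$ on $\mathcal H_1$.

Let $\delta$ be the minimum of $d_{\rm TV}(\Pi_0^{(k)},\Pi_1^{(k)})$ over priors $\Pi_0$ on $\mathcal H_0$ and $\Pi_1$ on $\mathcal H_1$. By compactness and Carathéodory's theorem, finitely supported priors attain it. Lemma 1 gives $T_k\ge1/(3\delta)$.

*Part (c).* For small $c_0$, condition (4) implies the hypothesis of Lemma 2. Hence $\delta\le e^{-L}$.

*Part (b).* If $\beta\le2240^{-2}$, Lemma 3 gives $\delta\le2\beta^{\lfloor2w/(3\eta)\rfloor/2}$. Otherwise $\log(1/\beta)\le16$. Since $K\le2$, Lemma 2 then applies with $L=\lfloor2^{-19}e^{-432}w/\eta\rfloor$. In both cases $\delta\le2\beta^{c_0H/\varepsilon}$ once $c_0$ is small enough. This proves Theorem 1. ∎

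**Lemma 1.** Let $\mathcal V\subset[0,1]$ be finite, with $1\in\mathcal V$ and $m\ge30H^2|\mathcal V|$. Let $\Pi_0,\Pi_1$ be finitely supported priors on distributions on $\mathcal V$. Suppose that:

- every $P$ in the support of $\Pi_i$ has $\rho(P)=\theta_i$ and mass at least $\beta$ on its top;
- $\theta_1-\theta_0\ge(1-R)\eta$;
- $d_{\rm TV}(\Pi_0^{(k)},\Pi_1^{(k)})\le\delta$.

Then $T_k\ge1/(3\delta)$, where $1/0=\infty$. This holds with two actions and two known candidates for $Q^\star$.

*Proof:* Let $J=\lceil H\rceil$ and $\mathcal A=\{0,1\}$. The states are an initial state $o$, two sets $\mathcal U_0,\mathcal U_1$ of $n$ states each, and chain states $(v,j)$ for $v\in\mathcal V$ and $1\le j\le J$. The cells are $\mathcal U_0$, $\mathcal U_1$ and the remaining singletons.

Draw a uniform bit $b$. Independently for each $s\in\mathcal U_a$, draw $P_s\sim\Pi_{a\oplus b}$. The dynamics are as follows.

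- At $(v,j)$, the cost is $v$ and both actions lead to $(v,j-1)$, where $(v,0)$ means $o$.
- At $s\in\mathcal U_0\cup\mathcal U_1$, the cost is $0$ and both actions lead to $(v,J)$ with $v\sim P_s$.
- At $o$, the cost is $0$. Action $a$ leads, with probability $1/4$ each, to a uniform state of $\mathcal U_a$, to a uniform chain state, to $(1,J)$, or to $o$.

*Values.* Put $H'=(1-\gamma^J)H\ge H/2$. By (1),
$$
V^\star(v,j)=(1-\gamma^j)Hv+\gamma^jV^\star(o),
$$
$$
V^\star(s)=\gamma\big(H'\theta_{a\oplus b}+\gamma^JV^\star(o)\big)\qquad(s\in\mathcal U_a).
$$
So Assumption 1 holds. Since $V^\star(o)\le H$, the state $(1,J)$ maximizes $V^\star$ over $\mathcal S$. This gives Assumption 3 at $o$. It holds on $\mathcal U_0\cup\mathcal U_1$ by hypothesis, and trivially on the chains.

Substituting these formulas into (1) at $o$ gives a scalar contraction equation for $V^\star(o)$ that does not involve the individual $P_s$. Thus $Q^\star$ is determined by $b$. Moreover,
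$$
Q^\star(o,1-b)-Q^\star(o,b)=\tfrac14\gamma^2(1-R)H'(\theta_1-\theta_0)\ge\frac{(1-R)^2H\eta}{32}=3\varepsilon .
$$
An $\varepsilon$-accurate estimate of $Q^\star$ therefore reveals $b$. So does a stationary policy that is $\varepsilon$-optimal at $o$, since it must give action $b$ probability at least $2/3$ there.

*Exploration.* From each state, $o$ is reached after a deterministic number of steps, at most $J+1$. The return time to $o$ lies in $\{1,\dots,J+2\}$ and takes each of these values with probability at least $1/(4J)$. Hence, from any start, the chain is at $o$ at time $J+2$ with probability at least $1/(4J)$. Coupling gives $t_{\rm mix}\le6J(J+2)$.

The stationary mass of $o$ is at least $1/(J+2)$. Each cell is entered from $o$ with probability at least $1/(8J|\mathcal V|)$. Therefore $1/\mu_{\min}\le8J(J+2)|\mathcal V|\le30H^2|\mathcal V|$. Also $d=J|\mathcal V|+3$. Every instance thus belongs to $\mathfrak M(m,\beta)$.

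*Information.* Consider a learner that runs for $T$ steps. Modify the experiment by redrawing $P_s$ whenever the learner moves to a state $s\in\mathcal U_0\cup\mathcal U_1$. The original and modified experiments can be coupled to agree unless two calls at $o$ return the same such state. That event has probability at most $(kT)^2/n$.

In the modified experiment, the calls during a visit to $\mathcal U_a$ are answered from a fresh tuple with law $\Pi^{(k)}_{a\oplus b}$. No other transition depends on $b$. The learner's views under $b=0$ and $b=1$ are therefore within total variation distance $T\delta$. In the original experiment, it identifies $b$ with probability at most
$$
\frac12+\frac{T\delta}2+\frac{(kT)^2}n .
$$
Since $n$ is arbitrary, success probability $2/3$ requires $T\delta\ge1/3$. ∎

The next two lemmas share a dual description of the minimum distance $\delta$ for the ladder. We may assume $\delta>0$. By the minimax theorem, some function $\mathcal V^k\to[-1,1]$ has expectations on $\mathcal H_1$ that exceed all its expectations on $\mathcal H_0$ by at least $2\delta$. Center and halve it to obtain $g:\mathcal V^k\to[-1,1]$. Define
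$$
G(\nu)=\sum_{u_1,\dots,u_k\in\mathcal V}g(u_1,\dots,u_k)\prod_{i=1}^k\nu(u_i).
$$
This polynomial has degree at most $k$ and satisfies
$$
G\le-\delta/2\text{ on }\mathcal H_0,\qquad G\ge\delta/2\text{ on }\mathcal H_1,\qquad |G(\nu)|\le\|\nu\|_1^k\text{ for }\nu\in\mathbb C^{\mathcal V}. \tag{8}
$$
For $x\in\mathcal X$, let
$$
F(x)=\max\{|G(P_{\omega,x})|:\ \operatorname{supp}\omega\subseteq[0,x]\}.
$$
Then $F\le1$ and $F(0)\ge\delta/2$.

**Lemma 2.** If $\eta\le2^{-18}w\,e^{-216K\sqrt\beta}/(KL)$, then $\delta\le e^{-L}$.

*Proof:* Set
$$
\kappa=\min\{k,L\},\quad D=24\kappa,\quad\sigma=\frac\kappa k,\quad \ell=\frac{w\kappa^2}{2KL},\quad\lambda=\frac{2L}w,
$$
$$
\Lambda=e^{216K\sqrt\beta}=e^{9D\sqrt{\beta/\sigma}} .
$$
Then $\ell\le w/2$ and $\lambda\ell\le\kappa$. The hypothesis gives
$$
\zeta:=\frac{8D^2\eta}{\ell}=\frac{9216\,KL\eta}{w}\le\frac1{16\Lambda}. \tag{9}
$$

First suppose that $k>L$ and $\beta>\sigma/1000$. Then $\Lambda\ge e^L$, so $\eta\le e^{-L}/(4\sqrt k)$. Take $\omega=\mathbf e_0$. The distributions $P_{\omega,0}\in\mathcal H_0$ and $P_{\omega,-\eta}\in\mathcal H_1$ have $\chi^2$-divergence at most $32\eta^2$. Pinsker's inequality gives $\delta\le4\eta\sqrt k\le e^{-L}$.

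From now on, assume that $k\le L$ or $\beta\le\sigma/1000$. In both cases $8\beta\le\sigma/4$. Suppose for contradiction that $\delta>e^{-L}$.

*Step 1: choose a level.* Let $x\in\mathcal X$ maximize $F(x)e^{-\lambda x}$, and put $M=F(x)$. If $x\ge w$, then $\delta\le2F(0)\le2e^{-2L}\le e^{-L}$, contrary to assumption. Hence $x<w$, and
$$
M\ge F(0)>\tfrac12e^{-L},\qquad F(x+u)\le Me^{\lambda u}\quad\text{for }u\in\mathcal X\cap[0,w]. \tag{10}
$$

Let $\xi=0$ if $k\le L$, and $\xi=e^{4L}2^{-D}$ otherwise. In the second case $\Lambda\le2^{D/2}$, so $\xi\Lambda\le e^{4L}2^{-12L}<e^{-L}/16$. In both cases,
$$
\xi<\frac M{8\Lambda}.
$$
A tilde will denote Taylor truncation to degree $D$. It changes nothing when $k\le L$.

*Step 2: make the top visible.* Let $\omega$ attain $F(x)$. Put $\omega_t=(1-t)\omega+t\mathbf e_x$ and $\phi(t)=G(P_{\omega_t,x})$. By (8), $|\phi(t)|\le(1+2|t|)^k$ for complex $t$. This is at most $e^{4L}$ when $|t|\le2\sigma$. By (F3), $|\phi-\tilde\phi|\le\xi$ on $[0,\sigma]$.

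Since $|\tilde\phi(0)|=M$, inequality (2) yields $t\in[8\beta,\sigma]$ with $|\tilde\phi(t)|\ge M/\Lambda$. The distribution $\omega'=\omega_t$ is $x$-admissible, so (8) fixes the sign:
$$
G(P_{\omega',x})\le-\frac M{2\Lambda}.
$$

*Step 3: move the mean.* Let $f(u)=G(P_{\omega',x+u})$. By Step 2, (8) and (10),
$$
f(0)\le-\frac M{2\Lambda},\qquad f(-\eta)>0,\qquad |f(u)|\le Me^{\lambda u}\quad\text{for }u\in\mathcal X\cap[0,\ell].
$$

For complex $|u|\le2\ell$, the real part of $P_{\omega',x+u}$ is a probability vector. Only the entries at $0$ and $1/2$ have an imaginary part. Each has real part at least $1/4$ and imaginary part of size at most $2|u|$. Hence $\|P_{\omega',x+u}\|_1\le1+16|u|^2$. When $k>L$, this gives $|f(u)|\le e^{64k\ell^2}=e^{16w^2L}\le e^{4L}$. In all cases, then, $|f-\tilde f|\le\xi$ on $[-\ell,\ell]$.

Consider
$$
h(u)=\tilde f(u)\,(1-u/\ell)^\kappa ,
$$
which has degree at most $2D$. Because $\lambda\ell\le\kappa$, we have $|h|\le M+\xi\le2M$ on $\mathcal X\cap[0,\ell]$. Every point of $[-\eta,\ell]$ is within $\eta$ of this grid.

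Let $\|h\|$ be the maximum of $|h|$ on $[-\eta,\ell]$. By (F1), $\eta|h'|\le\zeta\|h\|$ there. Thus $\|h\|\le2M+\zeta\|h\|$, and so $\|h\|\le4M$. Using (9),
$$
h(-\eta)\le h(0)+4\zeta M\le-\frac M{4\Lambda}.
$$
On the other hand, (9) gives $\kappa\eta/\ell\le1/2$. Since $f(-\eta)>0$,
$$
h(-\eta)\ge-\xi(1+\eta/\ell)^\kappa\ge-2\xi>-\frac M{4\Lambda}.
$$
This is a contradiction. ∎

**Lemma 3.** If $k=2$, then $\delta\le2(2240\beta)^{\lfloor2w/(3\eta)\rfloor}$.

*Proof:* Fix $x\in\mathcal X$ with $x+3\eta\le2w$, and let $\omega$ attain $F(x)$. The quadratic $t\mapsto G(P_{(1-t)\omega+t\mathbf e_x,\,x})$ has absolute value $F(x)$ at $0$. Since $\mathsf C_2(5/3)<5$, (F2) shows that its absolute value is at least $F(x)/5$ somewhere on $[1/4,1]$. As $8\beta\le1/4$, we obtain an $x$-admissible $\omega'$ with $G(P_{\omega',x})\le-F(x)/5$.

Next let $\psi(t)=G(P_{(1-t)\omega'+t\mathbf e_{x+\eta},\,x})$. Then $\psi(0)\le-F(x)/5$. At $t=8\beta$ the distribution lies in $\mathcal H_1$, so $\psi(8\beta)>0$. By (F1), $\max_{[0,1]}|\psi|\ge F(x)/(320\beta)$. Hence some $\omega''$ supported on $[0,x+\eta]$ satisfies
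$$
|G(P_{\omega'',x})|\ge\frac{F(x)}{320\beta}.
$$

Finally, $f(y)=G(P_{\omega'',y})$ has degree at most two, so
$$
f(x)=3f(x+\eta)-3f(x+2\eta)+f(x+3\eta).
$$
Since $|f(x+j\eta)|\le F(x+j\eta)$ for $j=1,2,3$, we get
$$
\max_{j=1,2,3}F(x+j\eta)\ge\frac{F(x)}{2240\beta}.
$$
Apply this $\lfloor2w/(3\eta)\rfloor$ times, starting from $x=0$. The claim follows from $F(0)\ge\delta/2$ and $F\le1$. ∎

## Appendix B: Proof of Theorem 2

Here $\eta=\varepsilon/(2H^2)\le1/4$. We show that Algorithm 1, run with any $(\eta,\delta)$-test, succeeds within $\tilde O(m^3H\delta^{-2})$ steps. Lemmas 4 and 5 below then give the two parts of the theorem.

Let $E_j=\|Q_j-Q^\star\|_\infty$. At a state $s$ in cell $i$,
$$
\gamma H\,z\big(V_j(s')/H\big)=c(s,a)+\gamma(1-R)\sum_{s''}\bar p^a_{s,s''}V_j(s'')+\gamma RV_j(s')-\vartheta .
$$
By (1) and Assumption 1, the right side is at most $Q^\star(i,a)+\gamma E_j-\vartheta$ for every $s'\in\mathcal N_s$. It is at least $Q^\star(i,a)-\gamma E_j-\vartheta$ when $s'$ maximizes $V^\star$ on $\mathcal N_s$. By Assumption 3, the test input at every state of the cell is therefore
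$$
\begin{aligned}
&\text{low} &&\text{if }\ \vartheta\ge Q^\star(i,a)+\gamma E_j,\\
&\text{high} &&\text{if }\ \vartheta\le Q^\star(i,a)-\gamma E_j-H\eta .
\end{aligned} \tag{11}
$$

The algorithm makes $N=d|\mathcal A|\lceil H\log(2H/\varepsilon)\rceil\lceil\log_2(1/\eta)\rceil$ comparisons. Take $n=\lceil8\delta^{-2}\log(6N)\rceil$. The bounds on $\mathbb Eg$ hold conditionally on the past, whichever state of the cell is reached. By the Azuma–Hoeffding inequality, a comparison covered by (11) errs with probability at most $e^{-n\delta^2/8}\le1/(6N)$.

With probability at least $5/6$, no such comparison errs. The lower endpoint of each interval then stays at most $Q^\star(i,a)+\gamma E_j$. The upper endpoint stays at least $Q^\star(i,a)-\gamma E_j-H\eta$. Hence $E_{j+1}\le\gamma E_j+H\eta$, and the final error is at most $\varepsilon/2+H^2\eta=\varepsilon$.

Let $\tau=t_{\rm mix}\lceil\log_2(2/\mu_{\min})\rceil$. After $\tau$ random steps from any state, the distance to stationarity is at most $\mu_{\min}/2$ [22, Sec. 4.5]. The expected time to reach a given cell is thus at most $2\tau/\mu_{\min}$. Stop the algorithm after $6Nn(1+2\tau/\mu_{\min})=\tilde O(m^3H\delta^{-2})$ steps. By Markov's inequality, this adds at most $1/6$ to the failure probability. This proves Theorem 2. ∎

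In both lemmas, $y_0$ is the zero of the affine function $z$, and $y_1=\max\{y_0+\eta/R,\,0\}$. The high case says that $\Pr(Y\ge y_1)\ge\beta$.

**Lemma 4.** The statistic (5) is an $(\eta,\beta^{4/\eta})$-test for $k=2$.

*Proof:* We have $|g|\le1$ and $\mathbb Eg=\mathbb E[e^{\lambda(Y-1)}z(Y)]$. This is nonpositive in the low case.

In the high case, the outcomes $Y\ge y_0$ contribute at least $\beta\eta e^{\lambda(y_1-1)}$. The remaining contribution has absolute value at most
$$
e^{\lambda(y_0-1)}\sup_{u\ge0}Ru\,e^{-\lambda u}=e^{\lambda(y_0-1)}\frac R{e\lambda}\le\frac{\beta\eta}{e^2}\,e^{\lambda(y_1-1)} .
$$
Therefore $\mathbb Eg\ge\frac12\beta\eta e^{-\lambda}=\frac12\beta\eta(\beta/e)^{R/\eta}\ge\beta^{4/\eta}$. ∎

**Lemma 5.** Under the hypotheses of Theorem 2(b), an $(\eta,e^{-7L})$-test exists.

*Proof:* The hypotheses persist when $L$ increases by one, and $L\ge6$. It therefore suffices to obtain margin $e^{-6L}$ for odd $L$.

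Let $D$ be the largest odd integer at most $\min\{L,k/3\}$. Let $B$ be the largest odd integer at most $k/(3D)$. Then $D\ge\min\{k,L\}/9$ and $DB\ge k/9$, so
$$
D\sqrt B\ge K/9 .
$$
If $D<L$, then $D+2>k/3$ and hence $B=1$. Put $\ell=D/L$ and $\beta'=1-(1-\beta)^B\ge\beta$.

*Construction.* Write $\mathsf C_D(1+x)=\sum_ja_jx^j$. All coefficients are nonnegative, with $a_0=1$ and $a_1=D^2$. Define
$$
U(x_1,\dots,x_D)=\sum_{j=0}^Da_j\,x_1\cdots x_j .
$$
For independent arguments with common mean $x$, its expectation is $\mathsf C_D(1+x)$.

Let $Z_0,\dots,Z_D$ be independent copies of $Z$, the maximum of $B$ draws of $Y$. Given $Z_0$, turn each of $DB$ fresh draws of $X$ into an independent random sign with conditional mean $(1-R)X+RZ_0-\theta\in[-1,1]$. Let $S_1,\dots,S_D$ be the majorities of disjoint groups of $B$ signs. This uses $(2D+1)B\le k$ draws. Output $g=e^{-5L}g_0$, where
$$
g_0=e^{LZ_0}\Big[1+U\big((\beta'-\mathbf 1\{Z_i>Z_0\})_{i=1}^D\big)\Big]\Big[U\big((S_i/\ell)_{i=1}^D\big)-1\Big]. \tag{12}
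$$
By (F2), $|g_0|\le e^L(1+4^D)(2+2L/D)^D\le e^{5L}$.

Let $\Phi(z)$ be the mean of the majority of $B$ independent signs of mean $z$. Conditional independence gives
$$
\mathbb E[g_0\mid Z_0=y]=e^{Ly}\chi(y)\,q(z(y)),
$$
where
$$
\chi(y)=1+\mathsf C_D\big(1+\beta'-\Pr(Z>y)\big)\ge0,\qquad q(z)=\mathsf C_D\big(1+\Phi(z)/\ell\big)-1 .
$$
The function $\Phi$ is odd and increasing. Since $D$ is odd, $q\le0$ on $[-1,0]$. This settles the low case. On $[0,1]$, $q$ is nonnegative and increasing.

*The high case.* We first check that $|q(z)|\le2e^{L|z|}$ for $z\in[-1,0]$. Put $x=|\Phi(z)|/\ell$. If $x\le2$, then $|q(z)|\le2$. Otherwise $\ell<1$, so $B=1$ and $\Phi(z)=z$. In that case $|\mathsf C_D(1-x)|\le(2x)^D\le e^{Dx}=e^{L|z|}$.

For $y<y_0$, we have $\Pr(Z>y)\ge\beta'$, so $\chi(y)\le2$. Also $|z(y)|\le y_0-y$. The outcomes $Z_0<y_0$ therefore contribute at least $-4e^{Ly_0}\ge-4e^{L(y_1-\eta)}$ to $\mathbb Eg_0$.

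With probability at least $\beta'/2$, $Z_0$ takes a value $y$ with $\Pr(Z>y)\le\beta'/2$. Any such value satisfies $y\ge y_1$ and
$$
\chi(y)\ge\Xi:=1+\mathsf C_D(1+\beta'/2)\ge2 .
$$
All other outcomes contribute nonnegatively. Thus
$$
\mathbb Eg_0\ge e^{L(y_1-\eta)}\Big(\tfrac12\beta\,\Xi\,q(\eta)e^{L\eta}-4\Big).
$$
The margin $e^{-6L}$ follows once we prove
$$
\beta\,\Xi\,q(\eta)\,e^{L\eta}\ge16. \tag{13}
$$

*Proof of (13).* The derivative $\Phi'(z)$ is proportional to $(1-z^2)^{(B-1)/2}$. So $\Phi$ is concave on $[0,1]$, and $\Phi(z)\ge z$ there. For $B\ge5$, Hoeffding's inequality gives $\Phi(2/\sqrt B)\ge1-2e^{-2}\ge2/3$. For every $B$, it follows that $\Phi(\eta)\ge\frac13\min\{1,\eta\sqrt B\}$.

Put $x=\Phi(\eta)/\ell$ and $W=D^2x=DL\Phi(\eta)$. If $\eta\sqrt B>1$, then $B>1$ and $D=L$. Hence
$$
W\ge\min\{L^2/3,\ KL\eta/27\}. \tag{14}
$$
We also have
$$
q(\eta)e^{L\eta}\ge\max\{W,\ \tfrac12e^{\sqrt W}-1\}. \tag{15}
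$$
The first bound follows from $a_1=D^2$. For $x\le1$, the second follows from (F2). For $x>1$, we have $B=1$, so $L\eta=Dx\ge\sqrt W$, while $q(\eta)\ge1$.

If $W\ge4\log^2(1/\beta)$, then (15) is at least $\frac12\beta^{-2}-1\ge8/\beta$. Since $\Xi\ge2$, inequality (13) holds.

Otherwise, $L\ge4\log(1/\beta)$ and (14) give $W\ge KL\eta/27$. The minimum in (6) must then be its second entry, so
$$
W\ge\frac{1000}{27\beta}\,e^{-K\sqrt\beta/18}.
$$
We have $B\beta\le1$, because $B>1$ implies $B\le k/L\le1/\beta$. Hence $\beta'\ge B\beta/2$. By (F2),
$$
\Xi\ge\tfrac12e^{D\sqrt{\beta'/2}}\ge\tfrac12e^{K\sqrt\beta/18}.
$$
Therefore $\beta\,\Xi\,W\ge1000/54>16$, and (13) follows from (15). ∎

## Appendix C: Proof of Corollary 1

*Part (a).* Put $k^\star=\min\{1/\beta,H^2/\varepsilon^2\}$ and $L=\lfloor c_1(k^\star/k)^{1/3}\rfloor$, with $c_1\le1$. If $L=0$, the claim is trivial. Otherwise $L\le k^\star/k$. Since $K^2\le kL$,
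$$
K^2\beta\le\frac{kL}{k^\star}\le1,\qquad \Big(\frac{KL\varepsilon}H\Big)^2\le\frac{kL^3}{k^\star}\le c_1^3 .
$$
Thus (4) holds if $c_1^{3/2}\le c_0e^{-216}$. Theorem 1(c) gives the claim.

*Part (b).* Let $L=\lceil64\log(H^2/(\beta\varepsilon))\rceil$, and use only $\lfloor L\min\{1/\beta,H^4/\varepsilon^2\}\rfloor$ agents. This number lies between $L$ and $L/\beta$, and the corresponding $K$ satisfies
$$
K\ge\tfrac L2\min\{\beta^{-1/2},\,H^2/\varepsilon\}.
$$
If the minimum is $H^2/\varepsilon$, then $KL\varepsilon/H^2\ge L^2/2\ge2000\log^2(1/\beta)$. Otherwise $K\sqrt\beta\ge L/2$, so $\beta^{-1}e^{-K\sqrt\beta/18}\le\varepsilon/H^2$, while $KL\ge2000$. In both cases (6) holds. Theorem 2(b) applies, and $e^{14L}$ is polynomial in $H^2/(\beta\varepsilon)$. ∎
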